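# Minimax Rates for Estimating a Prediction Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prediction divergence compares the predictions that two procedures make on independent samples. For least squares on fixed models, its optimism is a known constant. For procedures that select or shrink, it is a covariance that must be estimated from the one sample available. We determine how well this can be done with $n$ Gaussian observations, where the optimism is at most of order $n$. For the lasso with an orthogonal design, the minimax error is $n^{3/4+o(1)}$. For arbitrary designs it is $n^{1-o(1)}$: an error $o(n)$ is attainable for every Lipschitz fit, but for some designs every estimator has worst-case error at least $n\exp\{-C(\log n)^{2/3}\}$. This holds with known design, known variance and unlimited computation. If the target is evaluated with the noise variance inflated by a factor $1+\epsilon$, the minimax exponent lies between $1-\epsilon$ and $1-\epsilon/2$. The same construction gives a sharp threshold for estimating the instability of a selected model.

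## 1 Introduction

Most model selection criteria add an estimated optimism to an apparent error. For prediction error, the optimism is a covariance between the fit and the data (Efron, 2004). Stein's (1981) identity estimates it without bias for any Lipschitz fit. This is why Mallows' $C_p$ extends from least squares to the lasso, whatever the design.

Guerrier and Victoria-Feser (2015) introduced a wider class of criteria, which measure the divergence between two fits computed on independent samples. Their optimism theorem shows that the correction is now a covariance between the two *fits*. They developed the resulting Prediction Divergence Criterion (PDC) for least squares on nested models, where this covariance is explicit. For other procedures they suggested plug-in or resampling estimates. The reach of their approach therefore depends on whether the covariance of two nonlinear fits can be estimated from one sample.

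The question also matters outside model selection. When the two fits coincide, the covariance is the total variance of the fit. Estimating it amounts to splitting the risk into variance and squared bias, or to predicting how far a replication would move the fitted values. Particular resampling schemes are known to fail at this task in high dimension. To our knowledge, the best possible accuracy was not known. Earlier work is reviewed in Appendix A.

In this paper we find the minimax exponent. Our main result is that, although consistent estimation is always possible, **no polynomial rate is attainable, even for the lasso**. The obstruction is a lack of information in the data, so it applies to plug-in formulas, to every form of resampling and to methods tailored to the given fit. The proof uses priors that grow like $e^{a^2/2}$ over a long interval. Under such priors, an oscillation can be almost invisible in one sample and still affect the agreement between two.

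The paper is organized as follows. Section 2 presents the phenomenon for a simple selection rule. Section 3 defines the estimation problem, and Section 4 gives the minimax rates. The proofs are in Appendix B.

## 2 An Illustrative Example: The Instability of a Selected Model

Let $Y_j\sim\mathcal N(\mu_j,1)$, $j=1,\dots,n$, be independent, and select the variables in $\hat A(Y)=\{j:Y_j>t\}$ for a known threshold $t$. Let $Y^0$ be an independent copy of $Y$. The expected number of variables on which the two selections disagree is

$$S(\mu)=\mathbb E\,|\hat A(Y)\,\triangle\,\hat A(Y^0)|=2\sum_{j=1}^n\Phi(\mu_j-t)\Phi(t-\mu_j).$$

This is a prediction divergence between two indicator vectors. Since it is a sum of bounded terms, one might expect it to be estimable with small relative error as soon as it tends to infinity. In fact it must grow faster than $e^{K\sqrt{\log n}}$ for every $K$.

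**Theorem 1:** *Let $1\le s_n\le n/2$. Estimators $\hat S_n$ satisfying*

$$\sup_{\mu:\,S(\mu)\ge s_n}\mathbb E\left|\hat S_n(Y)/S(\mu)-1\right|\longrightarrow0$$

*exist if and only if $\log s_n/\sqrt{\log n}\to\infty$.*

The proof is in Appendix B.2. Informally, an observation near the threshold may come from a mean near the threshold, or it may be the most extreme of many observations with distant means. The two explanations can give nearly the same data while predicting different numbers of disagreements.

## 3 The Divergence Optimism of Nonlinear Fits

**Setting A:** *We observe $Y=\mu+Z$, where $Z\sim\mathcal N(0,\mathbf I_n)$ and $\mu\in\mathbb R^n$ is unknown. A fit is a known map $g:\mathbb R^n\to\mathbb R^n$. Let $\mathcal G_n$ be the class of 1-Lipschitz fits. Let $\mathcal L_n$ be the class of lasso fits*

$$g(y)=\mathbf X\hat\beta,\qquad \hat\beta\in\operatorname*{argmin}_\beta\ \tfrac12\|y-\mathbf X\beta\|_2^2+\lambda\|\beta\|_1,$$

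*over all $\lambda>0$ and all matrices $\mathbf X$ with $n$ rows.*

The lasso residual $y-g(y)$ is the Euclidean projection of $y$ onto $\{v:\|\mathbf X^Tv\|_\infty\le\lambda\}$ (Tibshirani and Taylor, 2012). Hence $\mathcal L_n\subset\mathcal G_n$.

For squared loss, the optimism theorem of Guerrier and Victoria-Feser (2015) reads

$$\mathbb E\|g_1(Y^0)-g_2(Y)\|_2^2=\mathbb E\|g_1(Y)-g_2(Y)\|_2^2+2\operatorname{tr}\operatorname{cov}\{g_1(Y),g_2(Y)\}. \tag{1}$$

The first term on the right is the expectation of an observed quantity. For the second, write $V(g,\mu)=\mathbb E\|g(Y)-\mathbb Eg(Y)\|_2^2$. Then

$$\operatorname{tr}\operatorname{cov}\{g_1(Y),g_2(Y)\}=V\Big(\frac{g_1+g_2}2,\mu\Big)-V\Big(\frac{g_1-g_2}2,\mu\Big).$$

Up to a factor 2, estimating this covariance for all pairs in $\mathcal G_n$ is therefore equivalent to estimating $V$ for all $g\in\mathcal G_n$. For a Bregman divergence generated by $\psi$, the optimism is $\operatorname{tr}\operatorname{cov}\{g_1,\nabla\psi(g_2)\}$. Our upper bounds for $\mathcal G_n$ thus apply, after rescaling, whenever $\nabla\psi$ is Lipschitz.

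Data perturbation methods often target the same fit at a higher noise level. To cover them, we define for $0\le\epsilon\le1$

$$V_\epsilon(g,\mu)=\operatorname{tr}\operatorname{cov}\,g(\mu+\sqrt{1+\epsilon}\,Z),\qquad R_\epsilon(g)=\inf_{\hat V}\sup_{\mu\in\mathbb R^n}\mathbb E\,|\hat V(Y)-V_\epsilon(g,\mu)|. \tag{2}$$

The estimator $\hat V$ may depend on $g$ in any way. For a class $\mathcal C$ of fits, we put $R_\epsilon(\mathcal C)=\sup_{g\in\mathcal C}R_\epsilon(g)$. The Gaussian Poincaré inequality gives $V_\epsilon\le(1+\epsilon)n$ on $\mathcal G_n$, so an error of order $n$ is trivial.

## 4 Minimax Rates for the Linear Regression Model

Throughout, $C$ denotes a constant that may change between occurrences. It is absolute in the statements of the theorems.

### 4.1 Orthogonal Designs

With $\mathbf X=\mathbf I_n$, the lasso is soft thresholding and a polynomial rate is available. The next theorem is proved in Appendix B.3.

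**Theorem 2:** *Under Setting A, let $g(y)=(f_1(y_1),\dots,f_n(y_n))$ with 1-Lipschitz $f_j$ and $n\ge2$. Then $R_0(g)\le Cn^{3/4}\log n$. For soft thresholding at any fixed $\lambda>0$,*

$$R_0(g)=n^{3/4+o(1)}.$$

### 4.2 Arbitrary Designs

Our main result shows that correlated covariates can destroy every polynomial rate.

**Theorem 3:** *Under Setting A, for all sufficiently large $n$,*

$$n\exp\{-C(\log n)^{2/3}\}\ \le\ R_0(\mathcal L_n)\ \le\ R_0(\mathcal G_n)\ \le\ n\,\frac{2\log\log n+8}{\log n}.$$

The idea of the lower bound is as follows. A pair $(Y,Y^0)$ depends on $\mu$ only through its midpoint, which has noise variance $1/2$, whereas the data have noise variance $1$. Under a flat prior, noise of variance $t$ damps an oscillation of frequency $\omega$ by $e^{-t\omega^2/2}$. This leads to Theorem 2. Under the weight $e^{a^2/(2A)}$, the damping is instead

$$\exp\Big\{-\frac{At\omega^2}{2(A-t)}\Big\}.$$

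As $A$ decreases to $1$, this tends to zero at $t=1$ and stays bounded below at $t=1/2$. A product over many coordinates turns this contrast into a gap in the variance of a fit.

**Remark A:** *The proof first establishes the lower bound for a least squares fit with a smooth convex penalty, with $\|\mu\|_\infty=O((\log n)^{1/3})$. For that fit, Stein's risk estimate is a sum of independent block terms, each of variance $n^{o(1)}$. The risk can thus be estimated within $n^{1/2+o(1)}$. Yet neither of its two parts, variance and squared bias, can be estimated within $n^{1-\eta}$ for any $\eta>0$.*

### 4.3 Inflated Noise

Raising the noise level of the target restores a polynomial rate, but the gain in the exponent is only proportional to the inflation.

**Theorem 4:** *Under Setting A, $R_\epsilon(\mathcal G_n)\le8n^{1-\epsilon/2}$ for all $n$ and all $0<\epsilon\le1$. For each fixed $0<\epsilon<1$,*

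$$R_\epsilon(\mathcal L_n)\ \ge\ n^{1-\epsilon(1+\epsilon)/(1+3\epsilon)-o(1)}\ \ge\ n^{1-\epsilon-o(1)}.$$

The upper exponent and the first lower exponent agree in the limits $\epsilon\to0$ and $\epsilon\to1$. Theorems 3 and 4 are proved in Appendices B.4 and B.5.

**Remark B:** *We do not determine the subpolynomial factor in Theorem 3, or the exact exponent in Theorem 4. The lasso designs in the lower bounds have very many nearly collinear, unstandardized columns, and the rate for designs with $O(n)$ columns remains open. The upper bounds concern statistical accuracy and make no claim about computing time.*

# Appendices

## A Related Work

Unbiased estimation of the covariance between a lasso fit and the data is due to Zou et al. (2007) and, for general designs, Tibshirani and Taylor (2012). Bellec and Zhang (2021) study the accuracy of Stein's estimate, and Cai and Guo (2018) give minimax bounds for estimating the loss. These works do not separate variance from bias. Adding noise to the data goes back at least to Breiman (1992), and Oliveira et al. (2024) make the risk at an inflated noise level an explicit target.

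El Karoui and Purdom (2018) and Clarté et al. (2024) show that standard resampling estimates of variance fail in high-dimensional regression. Unbiased variance estimators exist for U-statistics whose kernels use at most half of the sample (see Xu et al., 2022). The closest impossibility results are those of Leeb and Pötscher (2006), who show that the distribution and risk of shrinkage estimators cannot be estimated uniformly consistently in fixed dimension. Their obstruction is that a local parameter cannot be learned. It does not prevent accurate estimation of a sum over many coordinates, as Theorem 2 illustrates.

Our proofs borrow several tools. Lower bounds from two priors follow Lepski et al. (1999) and Cai and Low (2011), and oscillating perturbations are classical in deconvolution (Fan, 1991). Hiding a sign in a product of signs is the XOR construction of Sahai and Vadhan (2003). The three-lines inequality (A-5) comes from the analysis of population recovery by Polyanskiy et al. (2017). The new ingredients are the log-convex priors of Lemma A-2 and the fits built on them.

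## B Proofs

We write $\phi_t$ for the $\mathcal N(0,t)$ density, $\phi=\phi_1$, $P_tf=\phi_t*f$ and $L=\log n$.

### B.1 Two Lemmas

Let $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products, total variation is at most $\mathsf H$, and

$$\frac12\int\frac{(p-q)^2}{p+q}\le\mathsf H^2(p,q)\le\int\frac{(p-q)^2}{p+q}.$$

In particular, suppose that $|u|\le w$, $\int u=0$ and $\Lambda=\int w$. Then the priors $\pi_\pm=(w\pm u)/\Lambda$ satisfy

$$\mathsf H^2(P_t\pi_+,P_t\pi_-)\le\frac2\Lambda\int\frac{(P_tu)^2}{P_tw}. \tag{A-1}$$

Any $u_0$ with $|u_0|\le w$ can be *centered* by setting $u=(u_0-\bar uw)/2$, where $\bar u=\Lambda^{-1}\int u_0$. Then $|u|\le w$ and $\int u=0$. Expanding the square shows that centering does not increase the integral in (A-1).

**Lemma A-1:** *Suppose that, under two priors, a functional $\Theta(\mu)$ has means differing by $\Delta$ and standard deviations at most $\varsigma$. If the two marginal laws of the data satisfy $\mathsf H^2\le1/4$, then every estimator has maximal mean absolute error at least $\Delta/4-\varsigma$ over the supports of the priors.*

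Proof: Let $\Theta_\pm$ be the means and $p_\pm$ the marginal densities. Then

$$\mathbb E_+|\hat\Theta-\Theta_+|+\mathbb E_-|\hat\Theta-\Theta_-|\ge\Delta\int\min(p_+,p_-)\ge\Delta/2.$$

Replacing $\Theta_\pm$ by $\Theta(\mu)$ changes each term by at most $\varsigma$. □

**Lemma A-2:** *Let $1/2\le\theta<1$, $2<\kappa\le3$ and $\omega\ge1$. Put $\tau=1-\theta$, $A=\theta+\kappa\tau$, $\bar\omega=\omega+4$ and*

$$b=\frac{64\,\bar\omega}{\tau\sqrt{\kappa-2}},\qquad I=\frac{A\theta\omega^2}{2\kappa\tau},\qquad J=\frac{A\bar\omega^2}{2(2A-1)}.$$

*Let $1\le\nu\le1+b^{-2}$ and $D(a)=4\Phi(a/\sqrt\nu)\Phi(-a/\sqrt\nu)$. There are functions $w,u$ supported on $[-b,b]$, with $|u|\le w$, $\int u=0$ and $72\le\Lambda:=\int w\le6e^{b^2/2}$, such that*

$$\int Dw\le9,\qquad\int Du\ge\frac{e^{-J}}{25\,\bar\omega^2},\qquad\int\frac{(P_\theta u)^2}{P_\theta w}\le\delta^2:=C_\kappa\,b\,e^{-2I}.$$

*Here $C_\kappa$ depends only on $\kappa$.*

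Proof: Let $B=b/8$. We use the relations

$$1<A\le2,\qquad I\le\frac{\omega^2}{2\tau},\qquad J\le\frac{\bar\omega^2}2,\qquad(\kappa-2)\tau B^2=\frac{64\bar\omega^2}\tau.$$

Define

$$w(a)=e^{a^2/2}\Big(\frac{\sin^2a}{a^2}+\frac1b\Big)1_{|a|\le b},\qquad u_\infty(a)=e^{a^2/(2A)}\,\frac{\sin^2a}{a^2}\cos\{(\omega+2)a\}.$$

Let $u_0=u_\infty1_{|a|\le B}$, and let $u$ be its centered version. Since $\int\sin^2a/a^2\,da=\pi$, we have $\Lambda\le(\pi+2)e^{b^2/2}$ and $\int|u_0|\le\pi e^{B^2/2}$. Integrating over $7B\le|a|\le8B$ gives $\Lambda\ge e^{49B^2/2}/4\ge72$. Hence $|\bar u|\le4\pi e^{-24B^2}$.

Note that $u_\infty(a)=e^{a^2/(2A)}\mathbb E\cos(\xi a)$, where $\xi$ is $\omega+2$ plus two independent uniform variables on $[-1,1]$. Thus $\omega\le\xi\le\bar\omega$.

*Step 1: the effect on the data.* For $0<t<A$, a Gaussian integral gives

$$\int\phi_t(y-a)\,e^{a^2/(2A)+i\xi a}\,da=\sqrt{\frac A{A-t}}\ \exp\Big\{\frac{y^2+2iA\xi y-At\xi^2}{2(A-t)}\Big\}. \tag{A-2}$$

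Since $A\le\kappa$, it follows that $|P_\theta u_\infty(y)|\le\tau^{-1/2}e^{-I}e^{y^2/(2\kappa\tau)}$.

To handle the truncation, let $\kappa'=(\kappa+2)/2$ and $A'=\theta+\kappa'\tau$. For $|a|>B$,

$$\frac{a^2}{2A'}-\frac{a^2}{2A}\ge\frac{(\kappa-2)\tau B^2}{16}\ge I.$$

Therefore $|u_\infty-u_0|\le e^{-I}e^{a^2/(2A')}$. Applying (A-2) with $A'$ and $\xi=0$, we obtain

$$|P_\theta u_0(y)|\le2\tau^{-1/2}e^{-I}e^{y^2/(2\kappa'\tau)}.$$

As a function of $a$, $\phi_\theta(y-a)e^{a^2/2}$ equals $\tau^{-1/2}e^{y^2/(2\tau)}$ times the $\mathcal N(y/\tau,\theta/\tau)$ density. If $|y|\le\tau b$, this law has mean in $[-b,b]$ and standard deviation at most $b$, so it gives $[-b,b]$ mass at least $1/3$. Hence

$$\int_{|y|\le\tau b}\frac{(P_\theta u_0)^2}{P_\theta w}\le\frac{12\,b\,e^{-2I}}{\sqrt\tau}\int\exp\Big\{-\frac{y^2}\tau\Big(\frac12-\frac1{\kappa'}\Big)\Big\}dy\le C_\kappa\,b\,e^{-2I}.$$

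For $|y|>\tau b=8\tau B$, we use $\phi_\theta(y-a)e^{a^2/2}=\phi_\theta(y)e^{(ay-\tau a^2/2)/\theta}$. Keeping only $7B\le a\operatorname{sign}(y)\le8B$ in the second bound below, we get

$$|P_\theta u_0(y)|\le\pi\phi_\theta(y)e^{B|y|/\theta},\qquad P_\theta w(y)\ge\tfrac18\phi_\theta(y)e^{(7B|y|-32\tau B^2)/\theta}.$$

This region therefore contributes at most $8\pi^2e^{-8\tau B^2}\le8\pi^2e^{-2I}$. The third inequality of the lemma follows.

*Step 2: the effect on $D$.* Integrating the derivative of a bivariate normal probability with respect to its correlation (Plackett, 1954) gives

$$D(a)=\frac2\pi\int_0^1\exp\Big\{-\frac{a^2}{\nu(1+\rho)}\Big\}\frac{d\rho}{\sqrt{1-\rho^2}}\ \le\ e^{-a^2/(2\nu)}.$$

Thus $D(a)e^{a^2/2}\le e^{1/2}$ on $[-b,b]$, and $\int Dw\le e^{1/2}(\pi+2)\le9$.

Put $c_\rho=\{\nu(1+\rho)\}^{-1}-(2A)^{-1}$. Since $A-\nu\ge\tau/2$, we have $\tau/16\le c_\rho\le1$. By Fubini's theorem,

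$$\int Du_\infty=\frac2\pi\,\mathbb E\int_0^1\sqrt{\frac\pi{c_\rho}}\;e^{-\xi^2/(4c_\rho)}\frac{d\rho}{\sqrt{1-\rho^2}}.$$

The integrand is positive, so we may restrict to $\rho\le1/(8\bar\omega^2)$. There $c_\rho\ge c_*-1/(4\bar\omega^2)$, with $c_*=1-1/(2A)\ge1/2$. Since $J=\bar\omega^2/(4c_*)$, this gives $\xi^2/(4c_\rho)\le J+1/2$. Hence $\int Du_\infty\ge e^{-J}/(12\bar\omega^2)$.

Truncation changes this integral by at most

$$\int_{|a|>B}e^{-\tau a^2/16}da\le\frac{16}{\tau B}e^{-\tau B^2/16}\le e^{-8\bar\omega^2}.$$

Also $|\bar u|\int Dw\le e^{-8\bar\omega^2}$. As $\bar\omega\ge5$, we conclude that

$$\int Du\ge\frac12\Big(\frac{e^{-J}}{12\bar\omega^2}-2e^{-8\bar\omega^2}\Big)\ge\frac{e^{-J}}{25\bar\omega^2}.\qquad\square$$

### B.2 Proof of Theorem 1

By translation we take $t=0$. Then $S(\mu)=\frac12\sum_jD(\mu_j)$, with $\nu=1$.

*Necessity.* Suppose that $s_n\le s:=e^{K\sqrt L}$ along a subsequence, for some $K>0$. Fix $\omega\ge1$ with $\omega^2\ge768K\bar\omega$. Apply Lemma A-2 with $\kappa=3$ and $\tau=64\bar\omega/\sqrt L$. Then $b=\sqrt L$, $\Lambda\le6\sqrt n$ and $I\ge\omega^2/(12\tau)\ge K\sqrt L$.

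Set $\lceil2s\rceil$ means equal to zero, which ensures $S(\mu)\ge s_n$. Draw another $\lceil s\Lambda\rceil$ means independently, either all from $\pi_+$ or all from $\pi_-$. This uses $o(n)$ coordinates. Fix the remaining means so far from zero that together they contribute at most $1$ to $S$.

Noise of variance $1$ can be obtained by adding noise to an observation of variance $\theta$. So by (A-1), the two laws of $Y$ satisfy $\mathsf H^2\le4s\delta^2\to0$. Under either prior, $S$ has variance $O(s)$, and hence

$$S(\mu)/s=1+\tfrac12\int D(w\pm u)+o_P(1).$$

The two centers lie in $[1,10]$ and differ by $\int Du$, which is bounded away from zero. A uniformly ratio-consistent estimator would therefore distinguish the two laws with error tending to zero. This is a contradiction.

*Sufficiency.* Fix $0<\eta<1$. In this part, constants may depend on $\eta$, and $b=2\sqrt L$.

Let $Q(a)=aD(a)/\phi(a)$. This function is smooth and odd. The formula $\Phi(-a)/\phi(a)=\int_0^\infty e^{-av-v^2/2}dv$ shows that $Q$, $Q'$ and $Q''$ are bounded, and that $|Q(a)|$ is of order $\min(|a|,1)$. The function $f(x)=Q(b\log x)$ thus satisfies $\|f''\|_\infty=O(b^2)$ on $[1/e,e]$.

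Jackson's theorem on simultaneous approximation (DeVore and Lorentz, 1993, Chapter 8) provides a polynomial $q$ of degree at most $m$ with

$$\|f^{(i)}-q^{(i)}\|_\infty=O(m^{i-2}\|f''\|_\infty),\qquad i=0,1.$$

Since $f(1)=0$, we may subtract $q(1)$ from $q$ and keep these bounds. Taking $m=\lceil Cb\rceil$ with $C$ large, we obtain

$$|q(e^{a/b})-Q(a)|\le\eta\,|Q(a)|,\qquad|a|\le b.$$

Write $q(x)=(x-1)\sum_{j<m}c_jx^j$. Because $q$ is bounded on a fixed interval, $|c_j|\le e^{O(m)}\le e^{Cb}$.

Define $T(y)=c_je^{y^2/2}$ on $[j/b,(j+1)/b)$ for $0\le j<m$, and $T=0$ elsewhere. Direct integration gives $P_1T(a)=\phi(a)q(e^{a/b})/a$. Moreover, $T$ is supported in $[0,C]$ and $|T|\le e^{Cb}$. Consequently,

$$|P_1T(a)-D(a)|\le\eta D(a),\qquad P_1(T^2)(a)\le e^{Cb}D(a),\qquad|a|\le b.$$

For $|a|>b$, each of $D$, $|P_1T|$ and $P_1(T^2)$ is at most $e^{Cb}n^{-2}$.

The estimator $\frac12\sum_jT(Y_j)$ therefore has bias at most $\eta S+o(1)$ and variance at most $e^{Cb}S+o(1)$. If $\log s_n/\sqrt L\to\infty$, its mean relative error is at most $\eta+o(1)$, uniformly over $S\ge s_n$. Letting $\eta$ tend to zero slowly completes the proof. □

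### B.3 Proof of Theorem 2

Let $f$ be 1-Lipschitz and put $v(a)=\operatorname{var}f(a+Z_1)$. The midpoint and half-difference of two independent observations are independent, each with variance $1/2$. Hence, with $Z'\sim\mathcal N(0,1/2)$,

$$v=P_{1/2}F,\qquad F(x)=\tfrac12\mathbb E\{f(x+Z')-f(x-Z')\}^2\in[0,1]. \tag{A-3}$$

*Upper bound.* Let $K$ have Fourier transform $\min\{e^{\xi^2/4},\sqrt n\,e^{-\xi^2/4}\}$. The transform of $\phi_1*K-\phi_{1/2}$ vanishes for $\xi^2\le L$, and equals $\sqrt n\,e^{-3\xi^2/4}-e^{-\xi^2/4}$ otherwise. The inequality $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$ gives

$$\|K\|_1\le CLn^{1/4},\qquad\|\phi_1*K-\phi_{1/2}\|_1\le CLn^{-1/4}.$$

Let $F_j$ correspond to $f_j$ as in (A-3). Then $\sum_j(K*F_j)(Y_j)$ has bias and standard deviation at most $CLn^{3/4}$.

*Lower bound.* Soft thresholding is $f(y)=(y+\lambda)-(y+\lambda)_++(y-\lambda)_+$. Expand

$$F(x)=\mathbb Ef^2(x+Z')-\mathbb Ef(x+Z')f(x-Z').$$

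All terms are smooth except the products of two positive parts. With $m=(p+q)/2$, these have the form

$$\mathbb E(x+Z'-p)_+(x-Z'-q)_+=(x-m)_+^3\int_{-1}^1(1-t^2)\,\phi_{1/2}\Big(\frac{p-q}2+t(x-m)\Big)dt.$$

So $F$ is $C^2$ and piecewise smooth, with derivatives of at most polynomial growth. Its third derivative jumps by $-8\phi_{1/2}(0)$ at $\pm\lambda$ and by $16\phi_{1/2}(\lambda)$ at $0$. Fix $M\ge2$. Four integrations by parts and the Riemann–Lebesgue lemma give a constant $c>0$ such that

$$\int F(x)\phi_{M+1/2}(x)\cos(\zeta x)\,dx\ge c\,\zeta^{-4} \tag{A-4}$$

for all large $\zeta$ with $\cos(\lambda\zeta)=-1$.

Take $w=\phi_M$ and $u_0(a)=\phi_M(a)\cos(\xi a)$, so that

$$P_tu_0(x)=\exp\Big\{-\frac{Mt\xi^2}{2(M+t)}\Big\}\,\phi_{M+t}(x)\cos\frac{M\xi x}{M+t}.$$

Choose the smallest $\xi\ge\{(1+1/M)\log(8n)\}^{1/2}$ for which $\zeta=M\xi/(M+1/2)$ satisfies $\cos(\lambda\zeta)=-1$. Center $u_0$, noting that $\bar u=e^{-M\xi^2/2}\le1/n$. Draw all $n$ means independently from $\pi_+$, or all from $\pi_-$.

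By (A-1), $\mathsf H^2\le2ne^{-M\xi^2/(M+1)}\le1/4$. By (A-3) and (A-4), the two means of $\sum_jv(\mu_j)$ differ by at least $n^{1-(M+1)/(4M+2)-o(1)}$. The standard deviations are at most $\sqrt n$. Apply Lemma A-1 and then let $M\to\infty$. □

### B.4 Upper Bounds in Theorems 3 and 4

Let $0<\epsilon\le1$, $\theta=1/(1+\epsilon)$ and $\tau=1-\theta$. Let $a_k$ be the squared $L^2$ norm of the degree $k$ Hermite component of $z\mapsto g(\mu+\sqrt{1+\epsilon}\,z)$. Then $V_\epsilon=\sum_{k\ge1}a_k\le2n$. Define $e_j(y)$ in the same way for $z\mapsto g(y+\sqrt\epsilon\,z)$. The quantities $e_j(Y)$ are functions of the data alone.

Let $Z',Z''$ be standard normal vectors independent of $Y$, with coordinatewise correlation $\rho\in[0,1]$. Then $Y+\sqrt\epsilon Z'$ and $Y+\sqrt\epsilon Z''$ have correlation $\theta+\tau\rho$. We compute the expected inner product of their images under $g$ by Mehler's formula, first conditionally on $Y$ and then unconditionally. This gives

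$$\sum_j\mathbb Ee_j(Y)\,\rho^j=\sum_ka_k(\theta+\tau\rho)^k.$$

Hence $\mathbb Ee_j(Y)=(\mathcal Ta)_j$, where $(\mathcal Tc)_j=\sum_{k\ge j}\binom kj\tau^j\theta^{k-j}c_k$.

For $c\in\ell^1$, the function $\sum_kc_kz^k$ is bounded by $\|c\|_1$ on $|z|\le1$ and by $\|\mathcal Tc\|_1$ on $|z-\theta|\le\tau$. Under $z=1-1/\zeta$, the two circles become the lines $\operatorname{Re}\zeta=1/2$ and $\operatorname{Re}\zeta=1/(2\tau)$, and $z=0$ becomes $\zeta=1$. With $\eta=n^{-\epsilon/2}$, the three-lines theorem yields

$$|c_0|\le\|c\|_1^{1-\epsilon}\|\mathcal Tc\|_1^\epsilon\le\eta\|c\|_1+\eta\sqrt n\,\|\mathcal Tc\|_1. \tag{A-5}$$

By the Hahn–Banach theorem on $\ell^1\oplus\ell^1$, there are real sequences with $|p_k|\le\eta$ and $|q_j|\le\eta\sqrt n$ such that $c_0=\langle p,c\rangle+\langle q,\mathcal Tc\rangle$ for all $c$. In particular, $q_0=1-p_0$. Define

$$\hat V(y)=\sum_{j\ge1}(q_0-q_j)\,e_j(y).$$

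Then $\mathbb E\hat V(Y)=V_\epsilon+\sum_{k\ge1}(p_k-p_0)a_k$, so the bias is at most $4\eta n$.

Let $g_y$ be the function $g(y+\sqrt\epsilon\,\cdot)$ minus its Gaussian mean. Its $L^2$ norm is at most $\sqrt n$, and $\|g_y-g_{y'}\|_{L^2}\le\|y-y'\|_2$. Now $\hat V(y)$ is a quadratic form in $g_y$ with operator norm at most $2\eta\sqrt n$, so $\hat V$ is $4\eta n$-Lipschitz. By the Poincaré inequality, its standard deviation is at most $4\eta n$. This proves $R_\epsilon(\mathcal G_n)\le8n^{1-\epsilon/2}$.

Finally, using the same $Z$ at both noise levels gives $|\sqrt{V_\epsilon}-\sqrt{V_0}|\le(\sqrt{1+\epsilon}-1)\sqrt n$. Since $\sqrt{V_\epsilon}+\sqrt{V_0}\le(\sqrt{1+\epsilon}+1)\sqrt n$, we get $|V_\epsilon-V_0|\le\epsilon n$. The choice $\epsilon=2\log L/L$ gives the upper bound in Theorem 3. □

### B.5 Lower Bounds in Theorems 3 and 4

We first show that the lasso can reproduce the variance of a smooth penalized fit.

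**Lemma A-3:** *Let $\Psi:\mathbb R^d\to\mathbb R$ be $C^2$, with Hessian eigenvalues in $[1/4,3/4]$, and let $g=\nabla\Psi$. There are lasso fits $g_T$ on $\mathbb R^{d+1}$, with $\lambda=1$, such that*

$$V(g_T,(\mu,T+1))\longrightarrow V(g,\mu)+1\qquad(T\to\infty),$$

*uniformly for $\mu$ in compact sets.*

Proof: Let $\varphi$ be the convex conjugate of $\|\cdot\|_2^2/2-\Psi$, minus $\|\cdot\|_2^2/2$, and add a constant so that $\varphi(0)=0$. Then $\varphi$ is strongly convex, and $\nabla\varphi(x)=g(y)$ when $x=y-g(y)$. The set

$$K_T=\{(x,t):\ t\le1-\varphi(x)/T,\ \ -t\le1-\varphi(-x)/T\}$$

is compact, convex and symmetric, and has the origin in its interior.

Fix $(y,z)$ and let $x=y-g(y)$. For large $T$, the point $p=(x,1-\varphi(x)/T)$ lies on the boundary of $K_T$, with outward normal $(g(y),T)$. It is therefore the projection of

$$p+(1+z/T)\,(g(y),T)=(y,T+1+z)+O(1/T).$$

Projections are 1-Lipschitz, so the projection of $(y,T+1+z)$ is $(x,1)+O(1/T)$.

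Approximate $K_T$ in Hausdorff distance by a symmetric polytope $\{v:\|\mathbf X^Tv\|_\infty\le1\}$, so closely that the two projections differ by at most $1/T$ on the ball of radius $3T$. The lasso fit $g_T$ with design $\mathbf X$ then satisfies

$$g_T(y,T+1+z)-(0,T)\longrightarrow(g(y),z).$$

All these maps are 1-Lipschitz. Dominated convergence gives convergence of the variances, and equicontinuity in $\mu$ makes it uniform on compact sets. □

We now bound the minimax error from below when the data have noise variance $\theta\in[1/2,1)$ and the target $V$ is evaluated at noise variance $1$. The bound applies to $R_0$, because adding noise to the data cannot help. It also applies to $R_\epsilon$ when $\theta=1/(1+\epsilon)$: rescaling by $\sqrt{1+\epsilon}$ preserves $\mathcal L_n$ and multiplies the target by $1+\epsilon$.

Take $w,u,b,\Lambda,\delta$ from Lemma A-2 with $\nu=1+b^{-2}$, and assume $\delta<1$.

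*Step 1: groups.* A group consists of $k=\lfloor\Lambda/36\rfloor$ coordinates, so that $\Lambda/72\le k\le e^{b^2/2}$. A group of sign $\pm$ has independent means drawn from $\pi_\pm$.

Put $D_\pm=\int D\pi_\pm$. The expectation of $\prod_j\{1-D(\mu_j)\}$ over the group is $(1-D_\pm)^k$, which we write as $\beta\mp\gamma$. Since $D_-<D_+\le18/\Lambda\le1/(2k)$,

$$\gamma\ge\frac k2(D_+-D_-)(1-D_+)^{k-1}\ge\frac k{2\Lambda}\int Du\ge\frac{e^{-J}}{3600\,\bar\omega^2}. \tag{A-6}$$

Write the two marginal densities of the group's data as $\bar q\,(1\pm M)$, where $\bar q$ is their average. The Hellinger inequalities and (A-1) give

$$\int M^2\bar q\le2k\delta^2/\Lambda\le\delta^2.$$

*Step 2: blocks.* Let $r$ be the smallest integer with $8n\delta^{2r}\le1$. A block contains $r$ groups and one further coordinate $y_0$ with mean zero, so its dimension is $d=rk+1$.

Under hypothesis $s\in\{-1,1\}$, the signs of the groups are uniform subject to their product being $s$. The product of the signs over any nonempty proper subset then has mean zero. It follows that the data from the groups have density

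$$\Big(\prod_{i=1}^r\bar q_i\Big)\Big(1+s\prod_{i=1}^rM_i\Big),$$

and that

$$\mathbb E_s\prod_{j=1}^{rk}\{1-D(\mu_j)\}=\beta^r+s(-\gamma)^r. \tag{A-7}$$

The two laws of a block thus have total variation distance at most $\delta^r$, and $\mathsf H^2\le2\delta^{2r}$.

*Step 3: the fit.* Let $G=db^2$, and define on a block

$$h(y)=\sin(y_0)\prod_{j=1}^{rk}\{2\Phi(by_j)-1\},\qquad\Psi(y)=\frac{\|y\|_2^2}4+\frac{h(y)}{4G},\qquad g=\nabla\Psi.$$

The first partial derivatives of $h$ are bounded by $b$, and the second by $b^2$. Thus $\|\nabla h\|_2^2\le G$ and $\|\nabla^2h\|_{\rm op}\le G$, so Lemma A-3 applies to $\Psi$.

By Stein's identity, $\operatorname{tr}\operatorname{cov}\{Z,\nabla h(\mu+Z)\}$ is the expected Laplacian of $h$. It vanishes, because the Laplacian is odd in $y_0$ and $\mu_0=0$. For the same reason, only the $y_0$ component of $\mathbb E\nabla h(\mu+Z)$ can be nonzero. For a standard normal $Z_1$, we have $\mathbb E\cos Z_1=e^{-1/2}$ and

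$$\big[\mathbb E\{2\Phi(b(a+Z_1))-1\}\big]^2=1-D(a).$$

Consequently,

$$V(g,\mu)=\frac d4+\frac{\Theta(\mu)}{16G^2},\qquad\Theta(\mu)=\mathbb E\|\nabla h(\mu+Z)\|_2^2-e^{-1}\prod_{j=1}^{rk}\{1-D(\mu_j)\}\in[0,G].$$

Since $\theta<1$, the first term of $\Theta$ is the expectation of a $[0,G]$-valued function of the block's data, namely $P_\tau\|\nabla h\|_2^2$. Its two prior means therefore differ by at most $G\delta^r$. By (A-7), the prior means of $\Theta$ differ by at least $2e^{-1}\gamma^r-G\delta^r$.

*Step 4: many blocks.* Take $N=\lfloor n/(d+1)\rfloor$ blocks, independent given a common value of $s$. The two laws of the data satisfy $\mathsf H^2\le2N\delta^{2r}\le1/4$. The sum of $\Theta$ over the blocks has standard deviation at most $G\sqrt N/2$, and $N\delta^r\le\sqrt N$. Lemma A-1 bounds the minimax error for the total variance from below by

$$\frac1{16G^2}\Big(\frac{N\gamma^r}6-G\sqrt N\Big). \tag{A-8}$$

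Now give each block one more coordinate, with the known mean $T+1$, and replace its fit by $g_T$ from Lemma A-3. Use a block diagonal design, with zero rows for the unused coordinates. This defines a member of $\mathcal L_n$. The added coordinates carry no information, and the priors have compact support. Letting $T\to\infty$ shows that (A-8) is also a lower bound for the supremum over $\mathcal L_n$.

*Step 5: Theorem 3.* Choose $\kappa=3$, $\omega=1$ and $\tau=L^{-1/3}$. Then $b=320L^{1/3}$ and $I\ge L^{1/3}/12$. For large $n$ we have $\log(1/\delta)\ge L^{1/3}/24$, so that

$$r=O(L^{2/3}),\qquad\log G=O(L^{2/3}).$$

By (A-6), $\gamma$ is bounded below by an absolute constant. Thus $N\gamma^r\ge ne^{-CL^{2/3}}$, while $G\sqrt N\le n^{1/2+o(1)}$. The bound (A-8) is at least $ne^{-CL^{2/3}}$.

*Step 6: Theorem 4.* Fix $0<\epsilon<1$ and put $\theta=1/(1+\epsilon)$. By (A-6) and the definition of $\delta$, the ratio $\varrho=\log\gamma/\log\delta$ satisfies

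$$\limsup_{\omega\to\infty}\varrho\le\lim_{\omega\to\infty}\frac JI=\frac{\kappa\epsilon}{2A-1}.$$

As $\kappa\downarrow2$, the right side tends to $\varrho_*=2\epsilon(1+\epsilon)/(1+3\epsilon)<1$.

Given $0<\eta<1-\varrho_*$, fix $\kappa$ and then $\omega$ so that $\delta<1$ and $\varrho\le\varrho_*+\eta$. Now $k,b,\gamma,\delta$ do not depend on $n$. Hence $r$ and $G$ are $O(\log n)$, $N$ is of order $n/\log n$, and $\gamma^r\ge\gamma\,(8n)^{-\varrho/2}$. Since $\varrho<1$, the first term in (A-8) dominates, and

$$R_\epsilon(\mathcal L_n)\ge n^{1-(\varrho_*+\eta)/2-o(1)}.$$

Letting $\eta\downarrow0$ completes the proof. □
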